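# Generalized Affine Functions of Symmetric Matrices: the Elliptic/Monge–Ampère Alternative

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study sets and functions of real symmetric matrices which are monotone along rank-one lines. Let a set and its complement both be lamination convex, no regularity being assumed. We prove that, off a nowhere dense part, its boundary is locally either a finite union of degenerate elliptic hypersurfaces or the zero set of a linear combination of minors. The second case occurs at every point from which two positive rank-one directions lead to opposite sides of the boundary. We deduce structure theorems for continuous functions which are strictly monotone or constant on each rank-one line. We also show that the same alternative is necessary for an equation $F(D^2u)=0$ to be weakly* closed in $W^{2,\infty}$, when $F$ is continuous and changes sign at each of its zeros.

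**Key words:** *colinfine, degenerate ellipticity, lamination convexity, Monge–Ampère equation, null Lagrangian, pseudolinear function, weak closedness*

**Mathematics Subject Classification:** *26B25, 35J60, 35J96, 49J45*

## 1 Introduction

Pseudolinear functions owe their usefulness in optimization to their rigidity: their level sets are pieces of hyperplanes ([6], [10]). Linh and Penot [11] showed that differentiability is not the source of this rigidity. Their colinfine functions are exactly the functions which are strictly monotone or constant on each line [11, Prop. 3.4]. A continuous nonconstant one, defined on a whole finite dimensional space, is an increasing function of a linear form ([11, Prop. 3.17], deduced there from [12]).

We take up the corresponding question when the variable is a Hessian matrix. The relevant lines are then the rank-one lines, along which a Hessian can oscillate. If an equation $F(D^2u)=0$ passes to weak limits, its solution set contains every rank-one segment joining two of its points [15]. Two unrelated mechanisms are known to let such an equation pass to the limit. One is ellipticity, that is, monotonicity of $F$, which underlies the theory of viscosity solutions ([4], [7]). The other is the weak continuity of minors ([1], [2]), which covers the Monge–Ampère equations of any type. Our aim is to show that these are the only local models, outside a nowhere dense set of matrices of the equation.

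Let $\Sigma$ be the boundary of a set which is lamination convex together with its complement. We call a point of $\Sigma$ hyperbolic if two positive rank-one directions leave it on opposite sides of $\Sigma$. Near such a point, $\Sigma$ is the zero set of a linear combination of minors. Moreover, $\Sigma$ contains a whole connected component of the part of this zero set on which the symbol is indefinite (Theorem 3.5). In a convex domain without hyperbolic points, $\Sigma$ is a locally finite union of degenerate elliptic branches. For $n\times n$ matrices there are at most $n$ branches when the domain is the whole space (Theorem 4.1). Section 5 gives the resulting counterpart of [11, Prop. 3.17] for continuous functions, and the application to weakly closed equations. The condition obtained for such equations is necessary; we do not claim that it is sufficient.

The closest earlier results concern smooth equations. Boillat [3] identified the Monge–Ampère equations with the second order equations which are completely exceptional in the sense of Lax, and a geometric treatment is given in [8]. For a hypersurface already known to be smooth, Theorem 3.5(a) is essentially that result. Here even the continuity of the hypersurface has to be proved, and Example 5 shows that its type may change and that its elliptic part may be nonsmooth.

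Sets which are monotone along a family of lines were classified in the Heisenberg group by Cheeger and Kleiner [5] and, in the measurable case, in Carnot groups of step two and rank three by Morbidelli and Rigot [13]. Lemma 3.2 and Corollary 3.3(b) are modelled on their arguments. Lemma 3.4 is a version of the classical fact that doubly ruled surfaces are quadrics. Recovering an equation from the points at which lines meet a hypersurface recalls the treatment of geometric hyperplanes in [14].

## 2 Colinfine Functions, Null Lagrangians and Cuts

Throughout, $n\ge2$, $\mathbb S=\mathbb S^n$ is the space of real symmetric $n\times n$ matrices, and $d:=\dim\mathbb S$. We write $X\le Y$ when $Y-X$ is positive semidefinite. The set $C\subset\mathbb S$ is nonempty, open and connected, and closures and boundaries are relative to $C$. For $\xi\in\mathbb R^n$ we put $\xi^2:=\xi\xi^\top$. A *rank-one segment of $C$* is a segment $[X,Y]\subset C$ with $Y-X=\pm\xi^2\neq0$.

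A linear form $\nu$ on $\mathbb S$ is identified with the quadratic form $\nu[\xi]:=\nu(\xi^2)$. It is *indefinite* if this form takes both signs, and $\zeta$ is a *null vector* if $\nu[\zeta]=0$. A quadratic form vanishing on a nonempty open set is zero. Hence

$$\{\xi^2:\xi\in A\}\ \text{ spans }\mathbb S\ \text{ for every nonempty open set }A\subset\mathbb R^n. \tag{2.1}$$

We fix a basis of $\mathbb S$ consisting of positive semidefinite rank-one matrices. A *box* is a parallelotope whose edges are parallel to members of this basis. Any two points of a connected open set are joined, within that set, by a polygon with such edges.

**Lemma 2.1.** (a) *A quadratic form which is nonnegative near one of its null vectors is positive semidefinite. Thus an indefinite form takes both signs in every neighborhood of a null vector.*

(b) *Let $\nu$ be positive on $A$ and negative on $B$, where $A,B\subset\mathbb R^n$ are nonempty and open. Suppose that $\nu'$ vanishes at the null vectors of $\nu$ lying in the planes $\operatorname{span}\{\xi,\eta\}$, $\xi\in A$, $\eta\in B$. Then $\nu'$ is a multiple of $\nu$.*

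*Proof.* (a) The null vector $\zeta$ is a local minimizer, so it lies in the kernel of the quadratic form. Then $\nu[\theta]=\nu[\zeta+\theta]\ge0$ for all small $\theta$.

(b) On each of these planes $\nu$ has two distinct null lines, so $\nu'$ is proportional to $\nu$ there. Hence $\nu'[\xi]/\nu[\xi]=\nu'[\eta]/\nu[\eta]$. This ratio is therefore constant on $A$, and (2.1) applies. □

The nonzero null vectors occurring in (b) are not in the kernel of the quadratic form $\nu$. By (b), their squares span the hyperplane $\{V\in\mathbb S:\nu(V)=0\}$.

A *null Lagrangian* is a linear combination of the constant $1$ and of the minors of $X\in\mathbb S$. The next statement gathers classical facts.

**Proposition 2.2.** (a) *A polynomial on $\mathbb S$ is affine on every rank-one line if and only if it is a null Lagrangian.*

(b) *A nonconstant null Lagrangian $\varphi$ is irreducible. Suppose that $\varphi(X_0)=0$, $\varphi'(X_0)\ne0$, and that a polynomial $\psi$ vanishes on $\{\varphi=0\}$ near $X_0$. Then $\varphi$ divides $\psi$. If $\psi$ is a null Lagrangian, it is a scalar multiple of $\varphi$.*

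*Proof.* (a) Minors are affine on rank-one lines. Conversely, if $\varphi$ has this property, so has its homogeneous component $\varphi_k$ of degree $k\ge2$. The polynomial $\varphi_k(t_1\xi_1^2+\dots+t_{k-1}\xi_{k-1}^2)$ is homogeneous of degree $k$ and affine in each of its $k-1$ variables $t_i$, so it is zero. Thus $\varphi_k$ vanishes on all Gram matrices of $n$ vectors of $\mathbb R^{k-1}$. For $k>n$ this gives $\varphi_k=0$. For $k\le n$, the second fundamental theorem for the orthogonal group [16, Theorem 2.17.A] states that such a polynomial lies in the ideal generated by the $k\times k$ minors. Having degree $k$, it is a linear combination of them.

(b) Let $\varphi=\varphi_1\varphi_2$. For each $\xi$, one of the factors is invariant under translation by $\xi^2$. The two closed sets of vectors so defined cover $\mathbb R^n$, so one of them has an interior point. By (2.1), the corresponding factor is constant.

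Next choose coordinates $(y,t)$, the $t$-axis being a rank-one direction on which $\varphi'(X_0)$ does not vanish. Then $\varphi=p(y)t+q(y)$ with $p\neq0$, and division gives $p^k\psi=\varphi\chi+r(y)$. The polynomial $r$ vanishes on an open set, so $r=0$. Since $\varphi$ is irreducible and does not divide $p$, it divides $\psi$. The last assertion follows because a nonconstant null Lagrangian $\psi$ is also irreducible. □

**Example 1.** On $\mathbb S^2$, a null Lagrangian is affine or has the form $\lambda(\det(Z-Z_0)-r)$ with $\lambda\neq0$. Suppose that its derivative is indefinite at one of its zeros. In the second case this means $r<0$. Hence the zero set is a plane or a hyperboloid of one sheet. It is connected, and the derivative is indefinite at each of its points.

**Definition 2.3.** (a) A function $F:C\to\mathbb R$ is *rank-one colinfine* if it is strictly monotone or constant on each rank-one segment of $C$.

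(b) A set $E\subset C$ is *lamination convex* (in $C$) if it contains each rank-one segment of $C$ whose endpoints lie in $E$.

(c) A *cut* of $C$ is a pair $(U^+,U^-)$ of disjoint, open, lamination convex sets whose union $\Omega$ is dense in $C$. Its *interface* is $\Sigma:=C\setminus\Omega$.

The property in (a) is that of [11, Prop. 3.4], restricted to rank-one directions. Cuts allow one level to be treated at a time.

**Proposition 2.4.** (a) *For every cut, $U^\pm=C\setminus\overline{U^\mp}$. Hence $\Sigma=\partial U^+=\partial U^-$.*

(b) *If $E$ and $C\setminus E$ are lamination convex, their interiors form a cut with interface $\partial E$.*

(c) *Let $F:C\to\mathbb R$ be continuous, with a lamination convex zero set. Suppose that $F$ takes both signs in every neighborhood of each zero. Then $(\{F>0\},\{F<0\})$ is a cut.*

*Proof.* A lamination convex set which contains the vertices of a box of $C$ contains the box.

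(a) If $X\notin\overline{U^-}$, the open set $U^+$ is dense near $X$. Take a small box centered at $X$. After a slight translation it still contains $X$ and has all its vertices in $U^+$. Thus $X\in U^+$. The reverse inclusion is clear.

(b) Translating segments shows that the interiors are lamination convex. To prove density, we show by induction that each $k$-dimensional box of $C$ contains a $k$-dimensional box lying in $E$ or in $C\setminus E$. Write the given box as $Q\times[a,b]$ and choose three heights in $[a,b]$. Three applications of the induction hypothesis give a box $Q'\subset Q$ such that each of its copies at these heights lies in $E$ or in $C\setminus E$. Two copies lie in the same set, and so does the box between them.

(c) Density is clear. Suppose that a rank-one segment of $C$ has endpoints in $\{F>0\}$ and contains a point where $F\le0$. After a slight translation it contains a point where $F<0$, its endpoints remaining in $\{F>0\}$. That point lies between two zeros of $F$, which is impossible. The set $\{F<0\}$ is treated in the same way. □

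No measurability is required in (b). It applies to $E=\{F>c\}$ for any function $F$ which is monotone on rank-one segments.

**Example 2.** Every null Lagrangian is rank-one colinfine. So is every function with $F(X+\xi^2)>F(X)$ for $\xi\ne0$. An instance is $\operatorname{tr}X+g(\lambda_{\min}(X))$, where $g$ is an arbitrary nondecreasing function.

**Example 3.** The sets $U^+:=\{X>0\}$ and $U^-:=\mathbb S\setminus\{X\ge0\}$ form a cut, where $X>0$ means positive definite. A line $\mathbb R\xi^2$ has one half in $\Sigma$ and the other in $U^-$. So a rank-one line may meet $\Sigma$ in many points without being contained in it.

## 3 Hyperbolic Points and Monge–Ampère Hypersurfaces

In this section $(U^+,U^-)$ is a cut of $C$.

**Definition 3.1.** A point $X\in\Sigma$ is *hyperbolic* if there are $\xi,\eta\in\mathbb R^n$ such that $X+t\xi^2\in U^+$ and $X+t\eta^2\in U^-$ for all small $t>0$. The set of hyperbolic points is denoted by $\Sigma_h$.

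Thus the word covers every indefinite signature. For $X_0\in\Sigma$, let $K(X_0)$ be the set of $V\in\mathbb S$ for which there is $\varepsilon>0$ such that

$$X\in U^+,\quad |X-X_0|<\varepsilon,\quad 0\le t\le\varepsilon\quad\Longrightarrow\quad X+tV\in U^+.$$

This set is a convex cone.

**Lemma 3.2.** *Let $X_0\in\Sigma$.*

(a) *If $[X_0,X_0+V]$ is a rank-one segment of $C$ and $X_0+V\in U^\pm$, then $\pm V'\in K(X_0)$ for all rank-one $V'$ near $V$.*

(b) *Suppose that $K(X_0)$ contains $\xi^2$ for $\xi\in A$ and $-\eta^2$ for $\eta\in B$, where $A,B$ are nonempty and open. Then all these matrices are interior points of $K(X_0)$.*

(c) *Given finitely many interior points of $K(X_0)$, there are an open convex cone $K$ containing them and an open ball $W\subset C$ centered at $X_0$ such that*

$$X,Y\in W,\quad Y-X\in K\quad\Longrightarrow\quad X\in U^-\ \text{ or }\ Y\in U^+. \tag{3.1}$$

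*Proof.* (a) Let $X\in U^+$ be near $X_0$ and let $t\geq0$ be small. If $X_0+V\in U^+$, then $X+V'\in U^+$, hence $X+tV'\in U^+$.

If $X_0+V\in U^-$, then $X+V'\in U^-$. Lamination convexity of $U^-$ gives $X-tV'\notin U^-$. The same holds for all points near $X$, so $X-tV'\in U^+$ by Proposition 2.4(a).

(b) Suppose that $\xi_0^2$, with $\xi_0\in A$, is not an interior point. Then some linear form $\nu\ne0$ is nonnegative on $K(X_0)$ and vanishes at $\xi_0^2$. By Lemma 2.1(a), $\nu$ is positive semidefinite. Since it is nonpositive on $B$, it vanishes there, contrary to (2.1). The other case is symmetric.

(c) Choose $V_1,\dots,V_m\in K(X_0)$ such that the interior $K$ of the convex cone they generate contains the given points. By Carathéodory's theorem, there is a constant $\kappa$ such that each $V\in K$ can be written $\sum t_iV_i$ with $t_i\ge0$ and $\sum t_i\le\kappa|V|$.

Let $W$ be small, and let $X,Y\in W$ with $Y-X\in K$. If $X\in U^+$, adding the terms $t_iV_i$ one at a time shows that $Y\in U^+$. If we only know that $X\notin U^-$, we approximate $X$ by points of $U^+$ and use the openness of $K$. □

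In particular, a line through a point of $\Sigma\cap W$, with direction in $K$, lies within $W$ in $U^-$ before that point and in $U^+$ after it. Note also that $0\notin K$.

**Corollary 3.3.** (a) *Let $X\in\Sigma$. For $i=1,2$, let $[X,X+V_i]$ be a rank-one segment of $C$ ending in $U^{\sigma_i}$, where $\sigma_i\in\{+,-\}$. If $\sigma_1V_1\ge0\ge\sigma_2V_2$, then $X$ is hyperbolic.*

(b) *A rank-one segment of $C$ which contains two hyperbolic points lies in $\Sigma$.*

*Proof.* (a) Apply the three parts of Lemma 3.2 in turn.

(b) Let $X$ be one of the two points, and suppose that the segment contains a point $X+V\in U^\sigma$. By Lemma 3.2(a), $K(X)$ contains the rank-one matrices near $\sigma V$. As $X$ is hyperbolic, $K(X)$ also contains an open family of rank-one matrices of the opposite sign. So $\sigma V$ is interior to $K(X)$. Hence the line contains points of both $U^+$ and $U^-$ arbitrarily close to $X$. The same is true at the other hyperbolic point. Their midpoint then lies in $U^+\cap U^-$, which is absurd. □

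Now fix a hyperbolic point $X_0$, with directions $\xi_0,\eta_0$ as in Definition 3.1. By Lemma 3.2, there are $K$ and $W$ satisfying (3.1) with $\xi_0^2,-\eta_0^2\in K$. All points of $\Sigma\cap W$ are hyperbolic, so $\Sigma_h$ is open in $\Sigma$.

If $\xi^2,-\eta^2\in K$, then $\xi,\eta$ are independent, since $0\notin K$. We denote by $\mathbb S(\xi,\eta)$ the three-dimensional space spanned by the matrices $\zeta^2$ with $\zeta\in\operatorname{span}\{\xi,\eta\}$. We first examine the corresponding slices of $\Sigma$.

**Lemma 3.4.** *Let $Y\in\Sigma\cap W$ and $\xi^2,-\eta^2\in K$. There is a polynomial $\psi$ on $Y+\mathbb S(\xi,\eta)$ which is affine on rank-one lines, vanishes on the trace of $\Sigma$ near $Y$, and satisfies $\psi'(Y)[\xi]\ne0$.*

*Proof.* Let $P$ be the matrix with columns $\xi,\eta$. We identify the slice with $\mathbb S^2$ through

$$Z=(a,b,c)=\begin{pmatrix}a&b\\ b&c\end{pmatrix}\longmapsto Y+PZP^\top .$$

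Let $\Gamma$ be the trace of $\Sigma\cap W$. The direction $\xi^2$ is $(1,0,0)$, and $(s\xi+\eta)^2$ is $V_s:=(s^2,s,1)$. Choose $\delta\in\,]0,1[$ with $V_{\pm\delta}\in-K$ and $V_{\pm1/\delta}\in K$.

Let $Z\in\Gamma$ and let $t>0$ be small. As $s$ runs through $[\delta,1/\delta]$, the point $Z+tV_s$ passes from $U^-$ to $U^+$ within $W$. So it meets $\Gamma$. By Corollary 3.3(b), we obtain a line $L^+(Z)=Z+\mathbb RV_s$, with $s\in[\delta,1/\delta]$, whose part in $W$ lies in $\Gamma$. Likewise we obtain $L^-(Z)$, with $s\in[-1/\delta,-\delta]$.

For $Z,Z'$ in a small neighborhood $\Gamma_0$ of $0$ in $\Gamma$, the lines $L^+(Z)$ and $L^-(Z')$ meet. Indeed, their projections to the $(b,c)$-plane have directions $(s,1)$ and $(s',1)$ with $s-s'\ge2\delta$. The projections therefore cross at parameter values of order $|Z|+|Z'|$. The two points above the crossing lie in $\Gamma$ and differ by a multiple of $\xi^2$. By (3.1), they coincide.

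With $\theta:=(1,-s)^\top$, the line $Z+\mathbb RV_s$ is $\{Z':Z'\theta=Z\theta\}$. Attach to it the vector $(\theta,Z\theta)\in\mathbb R^4$. Since the matrices are symmetric, the vectors attached to two meeting lines are orthogonal for the symplectic form

$$\big((\theta,\pi),(\theta',\pi')\big)\longmapsto\theta\cdot\pi'-\theta'\cdot\pi .$$

Thus the spaces $\mathcal P^\pm$ spanned by the vectors of the lines $L^\pm(Z)$, $Z\in\Gamma_0$, are orthogonal to each other.

The vector of $L^+(0)$ has the form $(\theta_1,0)$. If $Z\ne0$ lies in $\Gamma_0\cap L^-(0)$, then $L^+(Z)$ misses $0$, so its vector $(\theta_2,\pi_2)$ has $\pi_2\ne0$. Hence $\dim\mathcal P^+\ge2$, and similarly $\dim\mathcal P^-\ge2$. Both dimensions are therefore $2$, and these two vectors span $\mathcal P^+$.

For any $Z\in\Gamma_0$, the vector of $L^+(Z)$ is a nontrivial combination of them. It follows that $Z\theta_1$ and $Z\theta_2-\pi_2$ are dependent. So

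$$\psi(Z):=\det(Z\theta_1,\,Z\theta_2-\pi_2)=\det(\theta_1,\theta_2)\det Z-\det(Z\theta_1,\pi_2)$$

vanishes on $\Gamma_0$. Since $\pi_2\ne0$, we have $\psi'(0)\ne0$. This derivative vanishes on the directions of $L^+(0)$ and $L^-(0)$, which form a basis together with $(1,0,0)$. Hence it does not vanish on $(1,0,0)$. □

For a null Lagrangian $\varphi$, put

$$M_\varphi:=\{X\in C:\ \varphi(X)=0,\ \varphi'(X)\text{ is indefinite}\}.$$

This is an analytic hypersurface: the part of the Monge–Ampère equation $\varphi(D^2u)=0$ on which the symbol is indefinite. We can now prove the main result.

**Theorem 3.5.** *Let $(U^+,U^-)$ be a cut of $C$ and let $X_0$ be a hyperbolic point.*

(a) *There is a null Lagrangian $\varphi$, unique up to a positive factor, such that $U^\pm=\{\pm\varphi>0\}$ near $X_0$. Moreover, $X_0\in M_\varphi$.*

(b) *The connected component of $X_0$ in $\Sigma_h$ coincides with its connected component in $M_\varphi$.*

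*Proof.* (a) We keep the notation $K,W,\xi_0,\eta_0$. Choose open balls $A\ni\xi_0$ and $B\ni\eta_0$ such that $\xi^2,-\eta^2\in K$ for $\xi\in A$, $\eta\in B$. Take $\rho>0$ with $X_0\pm\rho\xi_0^2\in W$. These two points lie in $U^\pm$.

After shrinking $A$, there is a ball $W_1\subset W$ centered at $X_0$ such that $X\pm\rho\xi^2\in W\cap U^\pm$ for $X\in W_1$ and $\xi\in A$. By (3.1), the line $X+\mathbb R\xi^2$ meets $\Sigma\cap W$ in exactly one point, say $X+\tau(X,\xi)\xi^2$. Uniqueness and the closedness of $\Sigma$ show that $\tau$ is continuous.

Let $D\subset W_1\cap U^+$ be a ball centered at a point $X_0+t_0\xi_0^2$, $t_0>0$. On $D\times A$ we have $\tau<0$, and we put

$$\alpha(X,\xi):=-1/\tau(X,\xi).$$

We shall show that $\alpha$ is the logarithmic derivative of the required polynomial.

Fix $X\in D$, $\xi\in A$, $\eta\in B$, and apply Lemma 3.4 at $Y:=X+\tau(X,\xi)\xi^2$. Since $\psi$ is affine on rank-one lines, $\psi(X)=-\tau(X,\xi)\psi'(Y)[\xi]\ne0$. Let $X'\in X+\mathbb S(\xi,\eta)$ be near $X$, and let $\zeta\in\operatorname{span}\{\xi,\eta\}$ be near $\xi$. The point $X'+\tau(X',\zeta)\zeta^2$ lies in the slice and is near $Y$, so $\psi$ vanishes there. This gives

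$$\alpha(X',\zeta)=\frac{\psi'(X')[\zeta]}{\psi(X')}. \tag{3.2}$$

By (3.2), $\alpha(X,\cdot)$ is a polynomial of degree at most two on every segment of $A$ parallel to a vector of $B$. As $B$ contains a basis of $\mathbb R^n$, interpolation shows that $\alpha(X,\cdot)$ is locally a polynomial. Hence it is a polynomial on $A$. Since $\alpha(X,r\xi)=r^2\alpha(X,\xi)$ for $r$ near $1$, it is a quadratic form. Thus

$$\alpha(X,\xi)=\omega_X[\xi]$$

for a linear form $\omega_X$ on $\mathbb S$. By (2.1), $\omega$ is a continuous differential form on $D$.

The matrices $\zeta^2$ occurring in (3.2) span $\mathbb S(\xi,\eta)$. So the restriction of $\omega$ to the slice is locally $d\log|\psi|$. Therefore the integral of $\omega$ vanishes around every parallelogram in $D$ with sides parallel to $\xi^2$ and $\eta^2$. Any mollification $\tilde\omega$ has the same property, so

$$d\tilde\omega(\xi^2,\eta^2)=0\qquad(\xi\in A,\ \eta\in B).$$

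By bilinearity and (2.1), $d\tilde\omega=0$. Hence $\omega$ is closed, and $\omega=d\log\varphi$ on $D$ for a positive function $\varphi$ of class $C^1$.

Since $\tau(X+t\xi^2,\xi)=\tau(X,\xi)-t$, integration along a line of $D$ yields

$$\varphi(X+t\xi^2)=\varphi(X)\Big(1-\frac t{\tau(X,\xi)}\Big)\qquad(\xi\in A). \tag{3.3}$$

By (2.1), $\varphi$ is affine in each coordinate of some basis of $\mathbb S$. So it is a polynomial. Its second derivative in the direction $\xi^2$ vanishes for $\xi\in A$, hence for all $\xi$. By Proposition 2.2(a), $\varphi$ is a null Lagrangian, and (3.3) holds for all real $t$.

The lines through $D$ with direction $\xi_0^2$ cover a neighborhood of $X_0$. On each of them, (3.3) shows that $\varphi$ changes from negative to positive exactly at the point of $\Sigma\cap W$. Thus $U^\pm=\{\pm\varphi>0\}$ near $X_0$, and $\varphi'(X_0)[\xi_0]>0$. Also $\varphi(X_0+t\eta_0^2)<0$ for small $t>0$, so $\varphi'(X_0)[\eta_0]<0$. Uniqueness follows from Proposition 2.2(b).

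(b) Let $M'$ be the set of points of $M_\varphi$ near which $U^+,U^-$ coincide, in some order, with $\{\varphi>0\},\{\varphi<0\}$. It contains $X_0$, is open in $M_\varphi$ and in $\Sigma$, and is contained in $\Sigma_h$. We claim that

$$X_1\in M',\quad X_2\in M_\varphi,\quad [X_1,X_2]\text{ a rank-one segment of }C\quad\Longrightarrow\quad X_2\in M'. \tag{3.4}$$

Write $X_1=X_2+t\zeta^2$. Since $\varphi$ vanishes on this line, $\zeta$ is a null vector of $\varphi'(X_2)$. Let $O$ be a neighborhood of $X_1$ in which $\varphi'$ is indefinite and the cut is given by the sign of $\varphi$. By Lemma 2.1(a), there are a ball $A'\ni\zeta$ and a neighborhood $O'$ of $X_2$ with the following two properties for $X\in O'$:

- the form $\varphi'(X)$ takes both signs on $A'$;
- for $\theta\in A'$, the segment $[X,X+t\theta^2]$ is a rank-one segment of $C$ ending in $O$.

For $X\in M_\varphi\cap O'$ we have $\varphi(X+t\theta^2)=t\,\varphi'(X)[\theta]$. Take first a null vector $\theta\in A'$. The corresponding segment lies in $\{\varphi=0\}$, and its points in $O$ are hyperbolic. So $X\in\Sigma$ by Corollary 3.3(b). Taking next vectors $\theta$ of both signs, we see from Corollary 3.3(a) that $X$ is hyperbolic.

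Thus $M_\varphi\cap O'\subset\Sigma_h$. The null Lagrangian given by (a) at $X_2$ vanishes on this set near $X_2$. By Proposition 2.2(b), it is a nonzero multiple of $\varphi$. This proves (3.4).

Now let $X\in M_\varphi$ be arbitrary. By the observation following Lemma 2.1, the tangent space of $M_\varphi$ at $X$ has a basis $\zeta_1^2,\dots,\zeta_{d-1}^2$, where no $\zeta_i$ lies in the kernel of the quadratic form $\varphi'(X)$. The implicit function theorem extends $\zeta_i$ to a smooth map near $X$ satisfying $\varphi'(Y)[\zeta_i(Y)]=0$. The maps

$$\Phi_i^t(Y):=Y+t\,\zeta_i(Y)^2$$

preserve $\varphi$. The map $(t_1,\dots,t_{d-1})\mapsto\Phi_{d-1}^{t_{d-1}}\circ\dots\circ\Phi_1^{t_1}(X)$ is a local diffeomorphism onto a neighborhood of $X$ in $M_\varphi$. By (3.4), this neighborhood is contained in $M'$ or disjoint from it. Hence $M'$ is also closed in $M_\varphi$, and it contains the component $M_0$ of $X_0$ in $M_\varphi$.

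Finally, $M_0$ is open in $\Sigma_h$. If $X\in\Sigma_h$ is a limit of points of $M_0$, the null Lagrangian given by (a) at $X$ vanishes on an open part of $M_0$. It is then proportional to $\varphi$, so $X\in M_\varphi$ and $X\in M_0$. Thus $M_0$ is closed in $\Sigma_h$ as well. □

## 4 Elliptic Branches and the Alternative

A closed set $E\subset C$ is an *upper set* if $X\in E$, $Y\in C$ and $Y\ge X$ imply $Y\in E$. We call the boundary of an upper set an *elliptic branch*. For $C=\mathbb S$, this is the geometric form of a degenerate elliptic equation used in [9].

In the absence of hyperbolic points, the interface may still have several branches, which may touch. They are separated by an integer-valued function analogous to the index of a quadratic form.

**Theorem 4.1.** *Let $C$ be convex and let $(U^+,U^-)$ be a cut of $C$ without hyperbolic points. There is a locally constant function $N:\Omega\to\mathbb Z$, even on $U^+$ and odd on $U^-$, such that*

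$$N(X+\xi^2)-N(X)\in\{0,1\}\qquad\text{whenever }X,\ X+\xi^2\in\Omega. \tag{4.1}$$

*The sets $E_k:=\overline{\{N\ge k\}}$ are upper sets, and $\Sigma$ is the locally finite union of the elliptic branches $\partial E_k$. If $C=\mathbb S$, at most $n$ of these branches are nonempty.*

*Proof.* To an oriented rank-one segment from $X\in\Omega$ to $X\pm\xi^2\in\Omega$, give the weight $0$ if its endpoints lie in the same set $U^\sigma$, and the weight $\pm1$ otherwise. The weight is unchanged by a slight translation. It is additive under subdivision at points of $\Omega$, because the side changes at most once along a segment.

Consider a parallelogram with vertices $X$, $X+V$, $X+V'$, $X+V+V'$ in $\Omega$, where $V,V'\ge0$ have rank one. The two paths from $X$ to $X+V+V'$ have weights in $\{0,1,2\}$ of the same parity. Suppose that these weights differ. Exchanging $V,V'$ if necessary, we have $X,\ X+V',\ X+V+V'\in U^\sigma$ and $X+V\in U^{-\sigma}$.

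Then the edges $[X,X+V']$ and $[X+V',X+V+V']$ lie in $U^\sigma$. The diagonal from $X+V'$ to $X+V$ contains a point

$$Y=X+sV+(1-s)V'\in\Sigma,\qquad 0<s<1.$$

Both $Y-sV$ and $Y+sV'$ belong to $U^\sigma$. By Corollary 3.3(a), $Y$ is hyperbolic, contrary to the hypothesis. So the weight around every such parallelogram is zero.

Let $V_1,\dots,V_m\ge0$ be rank-one matrices which include our fixed basis, and put $p(t):=\sum t_iV_i$ for $t\in\mathbb R^m$. The set $\tilde C:=p^{-1}(C)$ is convex and open, and $\tilde\Omega:=p^{-1}(\Omega)$ is open and dense in it. The weights lift to the segments parallel to the coordinate axes.

Consider a closed polygon made of such segments, with vertices in $\tilde\Omega$. Choose a rectangular grid through its vertices, so fine that the cells meeting its convex hull lie in $\tilde C$. The polygon is null-homologous in the union of these cells. It is therefore the boundary of an integer combination of rectangles of the grid. A slight translation puts all the grid points involved in $\tilde\Omega$, without changing the weight of the polygon. This weight is thus zero.

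Any two points of $\tilde\Omega$ can be joined by a polygon of this kind, as one sees by a slight translation and short corrections at the ends. Hence the weights have a primitive $\tilde N:\tilde\Omega\to\mathbb Z$. It is locally constant, so it is constant on the fibers of $p$, and $\tilde N=N\circ p$.

Up to an additive constant, $N$ is already determined by the edges parallel to the fixed basis. It therefore does not depend on the other $V_i$. This proves (4.1) for all $\xi$. A suitable additive constant gives the required parity.

Let $X\le Y$ in $\Omega$, and write $Y-X=\sum\xi_i^2$. For large $l$, the polygon obtained by repeating the steps $\xi_i^2/l$ cyclically stays in $C$. A slight translation puts its vertices in $\Omega$, and (4.1) gives $N(X)\le N(Y)$. By approximation, each $E_k$ is an upper set.

Monotonicity also shows that $N$ is bounded near each point of $C$. A point of $\Sigma$ is adherent to both $U^+$ and $U^-$. It is therefore adherent to two sets $\{N=j\}$ and $\{N=k\}$ with $j<k$, and it lies in $\partial E_k$. Conversely, $\partial E_k$ misses $\Omega$. The union is locally finite because $N$ is locally bounded.

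If $C=\mathbb S$, any difference $Y-X$ is a sum of at most $n$ rank-one matrices. After a slight translation, (4.1) gives $|N(Y)-N(X)|\le n$. So at most $n$ of the sets $\partial E_k$ are nonempty. □

**Example 4.** Let $U^\pm:=\{\pm\det X>0\}$. The cofactor matrix of a singular symmetric matrix is semidefinite, so there is no hyperbolic point. Up to a constant, $N$ is the number of positive eigenvalues. The branches are the $n$ hypersurfaces $\{\lambda_k(X)=0\}$, and the bound of the theorem is attained.

Combining the two theorems gives the announced alternative.

**Corollary 4.2.** *Let $(U^+,U^-)$ be a cut of $C$. Each point of $\Sigma$ outside the set $\overline{\Sigma_h}\setminus\Sigma_h$, which is nowhere dense in $\Sigma$, has a neighborhood in which one of the following holds:*

(a) *$\Sigma$ is the zero set of a null Lagrangian whose derivative is indefinite;*

(b) *$\Sigma$ is a finite union of elliptic branches.*

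*If $C=\mathbb S^2$, then either $U^\pm=\{\pm\varphi>0\}$ everywhere for some null Lagrangian $\varphi$, or $\Sigma$ is the union of at most two elliptic branches.*

*Proof.* The exceptional set is the frontier of an open subset of $\Sigma$, so it is nowhere dense in $\Sigma$. Apply Theorem 3.5 at the points of $\Sigma_h$, and Theorem 4.1 in small balls disjoint from $\overline{\Sigma_h}$.

Let $C=\mathbb S^2$. If there is no hyperbolic point, Theorem 4.1 applies. Otherwise, Example 1 and the proof of Theorem 3.5(b) show that $U^\pm=\{\pm\varphi>0\}$ in a neighborhood of the whole connected set $\{\varphi=0\}$.

If $\varphi(X)>0$ and $\varphi'(X)\ne0$, some rank-one line through $X$ crosses $\{\varphi=0\}$. Lamination convexity of $U^-$ then gives $X\notin U^-$. Such points are dense in $\{\varphi>0\}$, so this set misses $U^-$. It lies in $U^+$ by Proposition 2.4(a). The other sign is treated in the same way. □

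## 5 Characterizations of Colinfine Functions and of Weakly Closed Equations

Let $F:C\to\mathbb R$ be continuous and rank-one colinfine. We denote by $H$ the set of $X\in C$ for which there are $\xi,\eta$ such that, near $t=0$, $F(X+t\xi^2)$ is increasing and $F(X+t\eta^2)$ is decreasing. By continuity, $H$ is open. Assertion (c) below is the counterpart of [11, Prop. 3.17].

**Theorem 5.1.** *Let $F:C\to\mathbb R$ be continuous, nonconstant and rank-one colinfine.*

(a) *For every $c$, each connected component of $H\cap\{F=c\}$ is a connected component of $M_\varphi$ for some null Lagrangian $\varphi$.*

(b) *On each connected component of $C\setminus\overline H$, either $F$ or $-F$ is locally nondecreasing for the order $\le$.*

(c) *Suppose that $C=\mathbb S$. Each connected component $H_0$ of $H$ is a connected component of $\{X:\varphi'(X)\text{ is indefinite}\}$ for some null Lagrangian $\varphi$. Near each point of $H_0$, $F$ is a continuous increasing function of this $\varphi$.*

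*Proof.* Suppose that a rank-one segment of $C$ starts in the interior of a level set. Then $F$ is constant on it and on the nearby parallel segments, so it also ends in that interior. As $C$ is connected and $F$ is nonconstant, all level sets have empty interior. Hence $(\{F>c\},\{F<c\})$ is a cut, whose hyperbolic points are those of $H\cap\{F=c\}$. Assertion (a) follows from Theorem 3.5.

(b) Let $O$ be such a component. Let $O^+$ (resp. $O^-$) be the set of points of $O$ at which $F$ is increasing (resp. decreasing) in some direction $\xi^2$. These sets are open and disjoint.

Let $[X,X+V]\subset O$ be a rank-one segment with $X\in\overline{O^+}$. There are $X'\in O^+$ arbitrarily near $X$ and rank-one $V'$ arbitrarily near $V$ with $F(X'+V')\ne F(X')$. Otherwise, by (2.1), $F$ would be constant on an open set. Since $X'\in O^+\setminus H$, the function $F$ increases along this segment when it is oriented in the positive semidefinite direction. Thus $X'+V'\in O^+$, and $X+V\in\overline{O^+}$.

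It follows that $O^+$ is empty or dense in $O$. So one of $O^+,O^-$ is empty. This gives (b), because a positive semidefinite matrix is a sum of matrices $\xi^2$.

(c) For $X\in H$, let $\varphi_X$ be the null Lagrangian given at $X$ by Theorem 3.5 for the level $F(X)$. Fix $X_0\in H_0$ and put $\varphi:=\varphi_{X_0}$. Choose small balls $A,B\subset\mathbb R^n$ and a neighborhood $O$ of $X_0$ such that, at the points of $O$, both $F$ and $\varphi$ increase in the directions $\xi^2$, $\xi\in A$, and decrease in the directions $\eta^2$, $\eta\in B$. Then $\varphi_X'(X)$ is positive on $A$ and negative on $B$ for $X\in O$.

Let $X$ be close to $X_0$ with $F(X)\ne F(X_0)$, and let $\xi\in A$, $\eta\in B$. The line $X+\mathbb R\xi^2$ contains a zero of $\varphi$ close to $X_0$. At this zero, the restriction of $\varphi$ to $X+\mathbb S(\xi,\eta)$ has an indefinite derivative. By Example 1, the zero set $Q$ of this restriction is a connected subset of $M_\varphi$. Theorem 3.5(b) gives $F=F(X_0)$ on all of $Q$.

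Let $\zeta\in\operatorname{span}\{\xi,\eta\}$ be a null vector of $\varphi_X'(X)$. Then $\varphi_X$ vanishes on the line $X+\mathbb R\zeta^2$. So $F$ equals $F(X)$ on a segment of this line, hence on the whole line. The line therefore misses $Q$. As $\varphi$ is affine on it and has no zero there, $\varphi'(X)[\zeta]=0$. By Lemma 2.1(b), $\varphi'(X)$ is proportional to $\varphi_X'(X)$. This is also true when $F(X)=F(X_0)$.

Take a small cylinder about $X_0$ with axis $\xi_0^2$, $\xi_0\in A$. For $c$ near $F(X_0)$, the level set $\{F=c\}$ in this cylinder is a graph over the base. It is a connected analytic hypersurface whose tangent spaces are the kernels of $\varphi'$. So $\varphi$ is constant on it. Comparing $F$ and $\varphi$ on the axis shows that, near $X_0$, $F$ is a continuous increasing function of $\varphi$.

By Proposition 2.2(b), such a local representation determines $\varphi$ up to replacement by $a\varphi+b$ with $a>0$. Hence the same $\varphi$ serves throughout $H_0$, and $\varphi'$ is indefinite on $H_0$.

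It remains to show that $X\in H_0$ whenever $X\in\overline{H_0}$ and $\varphi'(X)$ is indefinite. Choose a neighborhood of $X$ in which $\varphi'$ is indefinite and the level sets of $\varphi$ are connected. By Theorem 3.5(b), each of these level sets which meets $H_0$ lies in $H_0$. Choose $\xi,\eta$ with $\varphi'(X)[\xi]>0>\varphi'(X)[\eta]$. The lines through $X$ with directions $\xi^2$ and $\eta^2$ meet all level sets close to that of $X$, so they meet $H_0$. Thus $F$ is increasing on the first line and decreasing on the second. Hence $X\in H$, and so $X\in H_0$. □

For matrices of order two the description is global.

**Corollary 5.2.** *Let $F:\mathbb S^2\to\mathbb R$ be continuous, nonconstant and rank-one colinfine. Up to a change of sign of $F$, one of the following holds:*

(a) *$F$ is nondecreasing for the order $\le$.*

(b) *$F=g\circ\nu$, where $\nu$ is an indefinite linear form and $g$ is continuous and increasing.*

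(c) *There are $X_0$ and a continuous increasing function $g$ such that $F(X)=g(\det(X-X_0))$ whenever $\det(X-X_0)\le0$. In every direction $\xi^2\neq0$, $F$ is increasing on $\{X>X_0\}$ and decreasing on $\{X<X_0\}$.*

*Conversely, every continuous function satisfying* (b) *or* (c) *is rank-one colinfine.*

*Proof.* If $H$ is empty, (a) follows from Theorem 5.1(b). Otherwise apply Theorem 5.1(c). Either $\varphi$ is affine and $H_0=\mathbb S^2$, or we may take $\varphi=\det(\cdot-X_0)$ and $H_0=\{\varphi<0\}$. In both cases the level sets of $\varphi$ in $H_0$ are connected, so $F=g\circ\varphi$ on $\overline{H_0}$.

In the second case, consider a line $X+\mathbb R\xi^2$. If it meets $\{X>X_0\}$, then $\varphi$ has a positive slope on it, and the line consists of a half-line in $\overline{H_0}$ followed by a half-line in $\{X>X_0\}$. The situation is reversed if it meets $\{X<X_0\}$. On all other rank-one lines, $\varphi$ is constant and nonpositive. These facts give (c) and its converse. The converse of (b) is clear. □

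For larger matrices, both cases of the alternative can occur on one connected level set.

**Example 5.** For $X\in\mathbb S^3$, let $Y$ be its upper left $2\times2$ block. Let $g$ be any continuous nondecreasing function vanishing on $]-\infty,0]$, and put

$$F(X):=X_{33}+\det Y+g(\lambda_{\min}(Y)).$$

Consider a line $X+\mathbb R\xi^2$. If $Y$ is constant on it, or is nowhere positive definite on it, then $F$ is affine on the line. Otherwise $\det Y$ has a positive slope and the other two terms are nondecreasing. So $F$ is rank-one colinfine.

Each level set is a graph in the variable $X_{33}$, hence is connected. Where $Y$ is not positive semidefinite, it is a Monge–Ampère hypersurface with indefinite symbol. Where $Y>0$, it is elliptic, and it may be nonsmooth.

We turn to differential equations. Let $G\subset\mathbb R^n$ be nonempty, bounded and open. The equation $F(D^2u)=0$ is *weakly closed* if the set of its almost everywhere solutions in $W^{2,\infty}(G)$ is sequentially weakly* closed.

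**Corollary 5.3.** *Let $F:\mathbb S\to\mathbb R$ be continuous and take both signs in every neighborhood of each of its zeros. Suppose that the equation $F(D^2u)=0$ is weakly closed. Then $\{F=0\}$ is the interface of a cut, so that Theorem 3.5, Theorem 4.1 and Corollary 4.2 apply to it. In particular, suppose that $F$ has an indefinite derivative at a zero $X_0$. Then $\{F=0\}$ coincides near $X_0$ with the zero set of a linear combination of $1$ and the minors.*

*Proof.* We use the classical laminate construction [15]. Suppose that $F$ vanishes at $X+a\xi^2$ and at $X-b\xi^2$, where $a,b>0$. Let $\chi\in W^{2,\infty}(\mathbb R)$ be periodic, with $\chi''$ taking only the values $a$ and $-b$. The functions

$$u_k(x):=\tfrac12\,Xx\cdot x+k^{-2}\chi(k\,\xi\cdot x)$$

are solutions and converge weakly* to $\frac12Xx\cdot x$. Hence $F(X)=0$. So the zero set is lamination convex, and Proposition 2.4(c) applies. A zero at which the derivative is indefinite is a hyperbolic point. □

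**Remark 5.4.** Theorem 3.5(a) passes to linear images. Let $p:\mathbb S\to\mathbb E$ be linear and onto, and define cuts and hyperbolic points in $\mathbb E$ by means of the directions $p(\xi^2)$. Such a cut lifts to a cut in $\mathbb S$.

At a hyperbolic point, let $\varphi$ be the resulting null Lagrangian and let $V\in\ker p$. The derivative of $\varphi$ in the direction $V$ vanishes on $\{\varphi=0\}$ near that point. By Proposition 2.2(b), it is divisible by $\varphi$, so it is zero. Hence $\varphi$ descends to a polynomial on $\mathbb E$ which is affine in all the directions $p(\xi^2)$. This covers Hermitian matrices with the directions $\zeta\zeta^*$, and thus equations in the complex Hessian.

**Remark 5.5.** We have not given a local normal form at the points of $\overline{\Sigma_h}\setminus\Sigma_h$. Nor have we shown that every lamination convex interface defines a weakly closed equation. The level sets in Example 5 are natural test cases for that question.
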